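# No Free Step: Stationarity Forces Large Lipschitz Constants in Gradient-Trained Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sung, Khalil, Forman, Samu and Kratsios control the Lipschitz constant of a neural network by decaying the learning rate (LR) of gradient descent (GD). They suggest that this costs nothing in convergence, and that standard GD may already be regular. We determine how far these claims can hold. For two-layer tanh networks of width $p$, we give a fixed distribution with noiseless $1$-Lipschitz labels on which every parameter within bounded distance of initialization satisfies $(1+\mathrm{Lip})\cdot\|\text{gradient}\|\ge p^{1/2-o(1)}$. Constant-step GD attains this bound, and its Lipschitz constant grows like the square root of the number of steps. We prove the same growth law for uniform inputs, including every bounded target with Gaussian label noise, and for every depth in the infinite-width limit.

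## 1 Introduction

Sung et al. [1] propose to obtain Lipschitz networks by adjusting only the LR. Their decay conditions bound the distance that each layer travels. For a network with one input and $p$ hidden neurons, this gives a Lipschitz constant $O(\sqrt p)$ [1, Theorem 3.4]. They also obtain an $O(1/\sqrt T)$ rate of convergence to stationarity [1, Theorem 3.10], after choosing the constants in the decay conditions to suit the horizon $T$. Their experiments lead them to suggest that GD may be regular even without decay.

The Lipschitz constant at initialization is of order one. If the labels are also Lipschitz, one might hope to keep it there. We therefore ask:

> **(Q)** *On Lipschitz labels, can some LR schedule approach stationarity while keeping the Lipschitz constant small?*

The answer is **negative**, and the exchange rate between the two goals can be found exactly.

**Informal Theorem 1.1.** *There is a distribution on $[0,1]$ with noiseless $1$-Lipschitz labels such that, with high probability, every two-layer tanh network $f_\theta$ within bounded distance of initialization satisfies*
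$$\big(1+\mathrm{Lip}(f_\theta)\big)\,\|\nabla\mathcal R(\theta)\|\ \ge\ p^{1/2-o(1)},$$
*where $\mathcal R$ is the empirical risk. After $T=p^\kappa$ steps, with $0<\kappa<1$, constant-step GD has Lipschitz constant $T^{1/2+o(1)}$ and gradient norm $(p/T)^{1/2+o(1)}$.*

**Our Contribution.** Theorem 3.3 is the inequality above. It covers adaptive, layerwise and unstable schedules, and both losses used in [1]. Theorem 3.5 gives an obstruction of the same kind for uniform inputs. Theorem 3.6 gives the exact exponents along GD, for both input distributions, and shows that Theorem 3.3 is sharp. Theorem 3.8 treats every depth in the kernel limit.

### 1.1 Related Work

**Lower Bounds on Lipschitz Constants.** Laws of robustness [2, 3], including the recent two-layer result of Shmalo [4], require fitting below the noise level. Their bounds decrease with the width. Dohmatob [5] proves bounds of order up to $\sqrt N$ for random feature and tangent kernel models that memorize $N$ noisy labels. Closest in spirit, Frei et al. [6] show that the stationarity conditions of margin maximization force non-robustness on clustered high-dimensional data.

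Our bounds need neither noise nor high dimension. They increase polynomially with the width, already for $N=(\log p)^4$. Khromov and Singh [7] observe growth of the Lipschitz constant during training, and Ma, Wu and E [8] study the slow effect of small eigenvalues on GD. We know of no earlier matching bounds relating the Lipschitz constant to the gradient norm.

**Approximation Theory.** The mechanism is related to the Runge phenomenon [9] and to the instability of analytic continuation [10]. Those results concern worst-case perturbations of the data, whereas our labels are fixed. We borrow three classical ideas:

- Ostrowski's link between overconvergence and gaps in series expansions;
- the formula for the orthogonal coefficients of a Markov function [11];
- localization by powers of the Fejér kernel.

### 1.2 Paper Outline

Section 2 fixes notation and recalls the tools we use. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

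## 2 Preliminaries

### 2.1 Notation

We write $\lambda=\log p$ and take $p$ large. An event holds *with high probability* (w.h.p.) if its probability tends to one. We write $X=p^{o(1)}$ if $p^{-\delta}\le X\le p^\delta$ w.h.p. for each fixed $\delta>0$. Constants $c,C>0$ may change between lines. They never depend on $p$, the sample size or the network parameters.

The norm $\|\cdot\|$ is Euclidean on vectors, spectral on matrices and total variation on measures. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. The Lipschitz constants on $\mathbb R$ and on $[0,1]$ are $\mathrm{Lip}$ and $\mathrm{Lip}_{[0,1]}$.

### 2.2 Background

Let $E_n(F)=\inf_{\deg P<n}\|F-P\|_\infty$. Let $J(t)=2t-1+2\sqrt{t^2-t}$, with the branch $|J|\ge1$. Then $\mathcal E_R=\{|J|<R\}$ is an ellipse with foci $0$ and $1$. We use the following standard facts [12, 13].

**Markov's Inequality.** On an interval of length $l$, a polynomial $q$ of degree $D$ satisfies $\sup|q'|\le (2D^2/l)\sup|q|$.

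**Bernstein's Estimates.** Polynomials satisfy $|q(t)|\le|J(t)|^{\deg q}\|q\|_\infty$. If $F$ is holomorphic with $|F|\le B$ on $\mathcal E_R$, its $k$th Chebyshev coefficient is at most $2BR^{-k}$. Hence $E_n(F)\le 2BR^{-n}/(1-R^{-1})$.

**Jackson's Theorem.** If $n\ge 2k$, then $E_n(F)\le (C/n)^k\|F^{(k)}\|_\infty$.

**Two-Constants Theorem.** Suppose a subharmonic function on a bounded domain is at most $A$ on the boundary, and at most $A-\delta$ on a part $I$ of it. Then it is at most $A-\delta\,\mathrm{hm}(z,I)$ at $z$, where $\mathrm{hm}$ is harmonic measure.

We also use that $|\tanh z|\le2$ when $|\mathrm{Im}\,z|\le1$.

### 2.3 Training Objectives and Dynamics

The network is
$$f_\theta(x)=a_0+\sum_{j=1}^p a_j\tanh(w_jx+b_j),\qquad \theta=(w,b,a).$$
Let $\mu$ be the empirical measure of the sample $(X_i,Y_i)_{i\le N}$. The empirical risk is $\mathcal R(\theta)=\int\ell(f_\theta(x)-y)\,d\mu$. The loss is either the squared error (MSE), with $\ell'(r)=2r$, or the Huber loss, with $\ell'(r)=\max(-1,\min(1,r))$.

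In [1], GD is run on the MSE. Each of the four blocks $\mathsf b$ of weights or biases has its own LR, subject to the *decay conditions*
$$\alpha^{\mathsf b}_t\sum_{i\le N}|f_{\theta_{t-1}}(X_i)-Y_i|\,\|\nabla_{\mathsf b}f_{\theta_{t-1}}(X_i)\|\le C_{\mathsf b}\,g(t).$$
We call $\frac2N\sum_{\mathsf b}C_{\mathsf b}\sum_t g(t)$ the *budget* of the schedule. By the triangle inequality, it bounds $\|\theta_t-\theta_0\|$ for all $t$.

## 3 Main Results

**Setting 3.1.** Let $h(x)=\frac23x^{3/2}$, which is $1$-Lipschitz on $[0,1]$. We draw $N\ge(\log p)^4$ independent samples from one of three models.

- *Dyadic:* $\mathbb P(X=2^{-k})=\frac1{k(k+1)}$ for $k\ge1$, and $Y=h(X)$.
- *Uniform:* $X$ is uniform on $[0,1]$, and $Y=h(X)$.
- *Noisy:* $X$ is uniform on $[0,1]$, and $Y=h_*(X)+\beta\xi$. Here $h_*$ is any fixed bounded measurable function, $\beta>0$ is fixed, and $\xi$ is an independent standard Gaussian. In this model we also assume $N=p^{o(1)}$.

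**Assumption 3.2 (Initialization).** The initial pairs $(w_j^0,b_j^0)$ are i.i.d. from a fixed sub-Gaussian law whose density is bounded below on a square $S=[-s,s]^2$. The numbers $\sqrt p\,a_j^0$ are i.i.d. from a fixed centered law of variance at most one. The two families and the sample are independent. The initialization is *uniform* if the first law is uniform on $S$.

This is the fan-in scaling that appears in the bound of [1, Theorem 3.4]. Fix $\rho>0$ and put
$$\mathcal B_\rho=\{\theta:\ \|(w,b)-(w^0,b^0)\|\le\rho,\ \ \|a\|\le p\}.$$
W.h.p. this set contains the ball of radius $\rho$ about $\theta_0$. It therefore contains every iterate of every schedule with budget at most $\rho$.

### 3.1 No Schedule Achieves Both Regularity and Stationarity

**Theorem 3.3 (Regularity–Stationarity Trade-off).** *In the dyadic model, for either loss, w.h.p. every $\theta\in\mathcal B_\rho$ satisfies*
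$$\big(1+\mathrm{Lip}_{[0,1]}(f_\theta)\big)\,\|\nabla\mathcal R(\theta)\|\ \ge\ \sqrt p\,\exp\!\big(-C\sqrt{\log p}\,\log\log p\big).$$

**Example 3.4 (The Two Extremes).** The initial gradient norm is $O(\sqrt p)$ in probability. A schedule of bounded budget that keeps a fixed target Lipschitz constant cannot reduce this norm by any power of $p$, however long it runs. Conversely, every $\theta\in\mathcal B_\rho$ with $\|\nabla\mathcal R(\theta)\|\le1$ has Lipschitz constant at least $p^{1/2-o(1)}$. This matches the upper bound of [1].

The obstruction does not depend on the inputs being clustered.

**Theorem 3.5 (Uniform Inputs).** *Consider the uniform model with uniform initialization and either loss. There are $C,\gamma_0>0$ such that, for each fixed $\gamma\in(0,\gamma_0)$, w.h.p. every $\theta\in\mathcal B_\rho$ satisfies*
$$\mathrm{Lip}(f_\theta)\le p^\gamma\quad\Longrightarrow\quad\|\nabla\mathcal R(\theta)\|\ge p^{1/2-C\sqrt\gamma}.$$

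### 3.2 The Exact Growth Law of Gradient Descent

The Hessian of the MSE has norm of order $p$, so stable learning rates have order $1/p$.

**Theorem 3.6 (Square-Root Growth).** *Consider the dyadic model, or the uniform or noisy model with uniform initialization. Fix $\kappa\in(0,1)$. Run GD on the MSE, with a common LR $0\le\alpha_t\le1/(3p)$ for all parameters, and put $\tau=p\sum_{t\le T}\alpha_t$. Uniformly over all such schedules and all $T$ with $p^\kappa\le\tau\le p/(\log p)^2$,*
$$\mathrm{Lip}(f_{\theta_T})=\sqrt\tau\;p^{o(1)},\qquad \|\nabla\mathcal R(\theta_T)\|=\sqrt{p/\tau}\;p^{o(1)},\qquad\|\theta_T-\theta_0\|=o(1).$$

Thus Theorem 3.3 is sharp along the whole curve between the extremes of Example 3.4. On dyadic data, no schedule of bounded budget beats constant-step GD with early stopping by a power of $p$. The noisy model includes the data model used for the Forrester experiments in [1].

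**Example 3.7 (Eventual Decay).** Use the LR $1/(3p)$ for $T$ steps, where $p^\kappa\le T\le p/\lambda^2$, and then decay it at a fixed exponential rate. The Lipschitz constant is $\sqrt T\,p^{o(1)}$ at all later times.

The proof of Theorem 3.6 gives $\mathcal R\le\lambda$ and $\|\nabla_\theta f\|^2\le2p$ along the run. So this schedule meets the decay conditions with budget $O(T\sqrt{\lambda/p})$. In particular, the dependence of the constants on $T$ in [1, Theorem 3.10] reflects a real loss of regularity.

### 3.3 The Trade-off Persists at Every Depth

Fix a depth $M\ge2$. Let $Z_1(x)=wx+b$, with $w,b$ independent standard Gaussians. Recursively, put
$$K_m(x,x')=\mathbb E[\tanh Z_m(x)\tanh Z_m(x')],$$
and let $Z_{m+1}$ be a centered Gaussian process with covariance $1+K_m$. Define $\dot K_m$ like $K_m$, with $\tanh'$ in place of $\tanh$. Let $\mathcal H$ be the reproducing kernel Hilbert space on $[0,1]$ of
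$$\Theta=\sum_{m<M}K_m\prod_{m<l<M}\dot K_l .$$
GD in $\mathcal H$ started at $Z_M$ is the usual infinite-width limit of training a depth-$M$ network with Gaussian fan-in initialization and LR of order $1/p$ [14, 15]. The next result concerns this limit.

**Theorem 3.8 (Every Depth).** *Let $B\to\infty$, and take $N\ge(\log B)^4$ dyadic samples. For either loss, w.h.p. every $u$ with $\|u-Z_M\|_{\mathcal H}\le B$ satisfies*
$$\big(1+\mathrm{Lip}_{[0,1]}(u)\big)\,\|\nabla\mathcal R(u)\|_{\mathcal H}\ge B^{-o(1)}.$$
*If $N\ge(\log T)^4$, then $T$ steps of GD on the MSE with LR $1/(2M)$ give $\mathrm{Lip}_{[0,1]}(u_T)=T^{1/2+o(1)}$.*

## 4 Conclusion and Future Work

On the dyadic data, each factor gained in the gradient norm costs the same factor in the Lipschitz constant, up to $p^{o(1)}$. Standard GD pays exactly this price, and it does so on uniform inputs as well.

These are asymptotic statements about stationarity. They do not say that the risk is large, and they do not contradict experiments at moderate width. For dyadic inputs the large slopes lie in $[0,1]$. For uniform inputs our proof finds them outside $[0,1]$, where they still count toward the constant bounded in [1].

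Two questions remain open. One is the exact trade-off over all schedules for uniform inputs. The other is the behavior of deep networks of finite width.

## Appendix A: Proofs

The lower bounds share one argument. A small gradient makes the residual nearly orthogonal to polynomials of some degree $n$. A small Lipschitz constant makes the network close to a polynomial of degree less than $n$. Together they force the $n$th orthogonal coefficient of the labels to be tiny, which we show is false.

For a real signed measure $\nu$ on $[0,1]$, put
$$\Psi(w,b)=\int\tanh(wx+b)\,d\nu(x).$$
Call $\nu$ *$\varepsilon$-stationary* if $\varepsilon\ge p^{-9}$, $\|\nu\|\le p^2$ and $\sup_S|\Psi|\le\varepsilon$.

When $\|\nu\|\le p^2$, the function $\Psi$ is holomorphic and bounded by $2p^2$ for $|\mathrm{Im}\,w|,|\mathrm{Im}\,b|\le\frac12$. Truncating its double Chebyshev series gives a polynomial $\Psi_0$ with
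$$\deg\Psi_0\le C\lambda,\qquad|\Psi-\Psi_0|\le p^{-10}\ \text{ on a fixed complex neighborhood of }S.\tag{1}$$

**Lemma A.1 (From the Gradient to All Neurons).** *W.h.p., for every $\theta\in\mathcal B_\rho$, the residual measure $\nu=\ell'(f_\theta-y)\mu$ is $\varepsilon$-stationary, with*
$$\varepsilon=\lambda^4\|\nabla\mathcal R(\theta)\|/\sqrt p+p^{-9}.$$

*Proof.* We have $|f_\theta|\le p\sqrt{p+1}$, and w.h.p. $\int y^2d\mu\le\lambda$. So $\|\nu\|\le p^2$.

Divide $S$ into $\lceil\lambda^3\rceil^2$ equal square cells. By Chernoff's bound, w.h.p. the concentric half-size square of each cell contains at least $cp\lambda^{-6}$ initial neurons. For $\theta\in\mathcal B_\rho$, at most $C\lambda^6$ of these leave their cell. Since $\partial_{a_j}\mathcal R=\Psi(w_j,b_j)$, each cell contains a point where $|\Psi|\le C\lambda^3\|\nabla\mathcal R\|/\sqrt p$.

By Markov's inequality, $\Psi_0$ varies by at most $(C/\lambda)\sup_S|\Psi_0|$ on a cell. Hence $\sup_S|\Psi_0|$ is at most twice its maximum over the chosen points. Now apply (1). ∎

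**Lemma A.2 (Moments).** *If $\nu$ is $\varepsilon$-stationary, then $|\int x^kd\nu|\le\lambda^{3k+4}\varepsilon$ for $0\le k\le\lambda$.*

*Proof.* Apply Markov's inequality to $\Psi_0$ and Cauchy's estimate to $\Psi-\Psi_0$. Each partial derivative of $\Psi$ of order $j\le\lambda+1$ at the origin has modulus at most
$$2(C\lambda^2)^j\varepsilon+j!\,C^jp^{-10}\le\lambda^{3j+1}\varepsilon.$$
For odd $k$, use $\partial_w^k\Psi(0,0)=\tanh^{(k)}(0)\int x^kd\nu$. For even $k$, use $\partial_w^k\partial_b\Psi(0,0)=\tanh^{(k+1)}(0)\int x^kd\nu$. The odd derivatives of $\tanh$ at $0$ are nonzero integers. ∎

**Lemma A.3 (The Labels Have No Gaps).** *Let $n\ge2$. Let $m$ be a finite positive measure on $[0,1]$ with more than $n$ support points, and let $\varphi_n$ be its $n$th orthonormal polynomial. For $0<v\le1$,*
$$\Big|\int t^{3/2}\varphi_n\,dm\Big|\ge\frac{v^{5/2}}{5\pi|\varphi_n(-v)|}.$$

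*Proof.* We have $t^{3/2}=\frac1\pi\int_0^\infty\frac{t^2}{t+z}z^{-1/2}dz$ and $\frac{t^2}{t+z}=t-z+\frac{z^2}{t+z}$. The polynomial $\varphi_n$ is orthogonal to $t-z$ and to $(\varphi_n(t)-\varphi_n(-z))/(t+z)$. Therefore
$$\int t^{3/2}\varphi_n\,dm=\frac1\pi\int_0^\infty\frac{z^{3/2}}{\varphi_n(-z)}\int\frac{\varphi_n(t)^2}{t+z}\,dm(t)\,dz .$$
All zeros of $\varphi_n$ lie in $[0,1]$. So $\varphi_n(-z)$ has constant sign and increasing modulus for $z>0$. Keep only $z\le v$, where the inner integral is at least $\frac12$. ∎

In the next lemma, $p$ is just a large parameter.

**Lemma A.4 (Deterministic Trade-off).** *Fix $A\ge1$ and write $x_k=2^{-k}$ for $k\ge1$. Suppose that:*

- *$\mu$ is a positive measure on $\{x_k\}$ of mass at most one, with $\mu\{x_k\}\ge\lambda^{-2}$ for $k\le4\sqrt\lambda$;*
- *$\|u-P_0\|_\infty\le p^{-10}$ for some polynomial $P_0$ of degree at most $\lambda^A$;*
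- *$L:=1+\mathrm{Lip}_{[0,1]}(u)\le p^2$;*
- *$\nu=\ell'(u-h)\mu$ is $\varepsilon$-stationary.*

*Then $L\varepsilon\ge\lambda^{-C\sqrt\lambda}$.*

*Proof.* Let $Q=\lambda^{C_0\sqrt\lambda}$, with $C_0$ large in terms of $A$. For $2\le n\le3\sqrt\lambda$, put
$$\Delta_n=x_1\cdots x_n,\qquad|q|_n=\max_{k\le n+1}|q(x_k)|,\qquad\zeta=Q\big(L\Delta_n+\varepsilon/\Delta_n\big).$$

*Step 1: test polynomials.* Consider the Lagrange basis for the nodes $x_1,\dots,x_{n+1}$. Since $|x_j-x_k|\ge\frac12\max(x_j,x_k)$ for $j\ne k$, each denominator has modulus at least $2^{-n}\Delta_n$. Each numerator has modulus at most $2^n\Delta_n$ at $-x_{n+1}$. The moduli of its coefficients sum to at most $\prod_j(1+x_j)\le e$. With Lemma A.2, every $q$ of degree at most $n$ therefore satisfies
$$|q(-x_{n+1})|\le Q|q|_n,\qquad\Big|\int q\,d\nu\Big|\le\zeta|q|_n.\tag{2}$$

*Step 2: approximating $u$.* Since $\|P_0-u(0)\|_\infty\le L$, Markov's inequality gives $\|P_0^{(n)}\|_\infty\le(2\lambda^{2A})^nL\le QL$. Let $P$, of degree less than $n$, interpolate $P_0$ at $x_1,\dots,x_n$. At every dyadic point $x_k$ we have $\prod_{j\le n}|x_k-x_j|\le\Delta_n$. The interpolation remainder formula gives
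$$|u-P|\le QL\Delta_n+p^{-10}\le\zeta\quad\text{on the support of }\mu.\tag{3}$$

*Step 3: $\zeta\ge Q^{-5}$.* Suppose not, and write $r=u-h$. On the support of $\mu$ we have $|r-P|\le2$. Considering $|P|\ge3$ and $|P|<3$ separately gives $\ell'(r)P\ge|P|-33$ for either loss. By (2),
$$\lambda^{-2}|P|_n\le\int|P|\,d\mu\le33+\zeta|P|_n .$$
Hence $|r(x_k)|\le C\lambda^2$ for $k\le n+1$.

Put $m=(\ell'(r)/r)\mu$, reading the ratio as $\ell''(0)$ where $r=0$. Then $\nu=rm$. The measure $m$ has mass at most $2$, and $m\{x_k\}\ge c\lambda^{-4}$ for $k\le n+1$. Its orthonormal polynomial therefore satisfies $|\varphi_n|_n\le Q$. Lemma A.3 with $v=x_{n+1}$, together with (2), gives $|\int h\varphi_n\,dm|\ge Q^{-3}$.

On the other hand, $\varphi_n$ is orthogonal to $P$. So (2) and (3) give
$$\Big|\int h\varphi_n\,dm\Big|=\Big|\int(u-P)\varphi_n\,dm-\int\varphi_n\,d\nu\Big|\le(\sqrt2+Q)\zeta<Q^{-3},$$
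a contradiction.

*Step 4: choosing $n$.* Take the least $n\ge2$ with $L\Delta_n\le Q^{-7}$. Since $\Delta_n=2^{-n(n+1)/2}$ and $L\le p^2$, we have $n\le3\sqrt\lambda$. Minimality gives $L\Delta_n\ge2^{-n}Q^{-7}\ge Q^{-8}$. Step 3 gives $\varepsilon/\Delta_n\ge Q^{-6}-Q^{-7}\ge Q^{-7}$. Multiplying, $L\varepsilon\ge Q^{-15}$. ∎

### A.1 Proof of Theorem 3.3

By Chernoff's bound, w.h.p. $\mu\{x_k\}\ge c/\lambda$ for all $k\le4\sqrt\lambda$. By sub-Gaussianity, w.h.p. $\max_j|w_j|\le\lambda$ throughout $\mathcal B_\rho$.

Then $1+\mathrm{Lip}(f_\theta)\le p^2$. Also, $f_\theta$ is holomorphic and bounded by $p^2$ on the strip $|\mathrm{Im}\,z|\le1/\lambda$, which contains $\mathcal E_{1+1/\lambda}$. Bernstein's estimate provides $P_0$ with $A=3$.

Apply Lemmas A.1 and A.4. The term $p^{-9}$ in $\varepsilon$ contributes at most $p^{-7}$ to $L\varepsilon$, and is absorbed. ∎

### A.2 Analysis for Uniform Inputs

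Uniform inputs require a sharper form of Lemma A.2. Let
$$\Omega=\Big\{z\in\mathbb C:\ |\mathrm{Im}\,z|<\frac{\pi}{2s}\max(1,|\mathrm{Re}\,z|)\Big\}.$$
This domain is simply connected and contains $\mathbb R$. The poles of $\tanh(wz+b)$ are $(-b+ik\pi/2)/w$ with $k$ odd. None lies in $\Omega$ when $(w,b)\in S$.

**Lemma A.5 (Holomorphic Test Functions).** *If $\nu$ is $\varepsilon$-stationary and $F$ is bounded and holomorphic on $\Omega$, then $|\int F\,d\nu|\le C\lambda^3\varepsilon\sup_\Omega|F|$.*

*Proof.* Let $\Gamma$ be the upper component of $\mathbb C\setminus\Omega$, and let $\mathcal C(z)=\int(x-z)^{-1}d\nu(x)$. For $z=\xi+i\eta\in\Gamma$, put $w=\pi/(2\eta)$ and $b=-w\xi$. Then $(w,b)\in S$ and $w\le C/|z|$. The partial fraction expansion of $\tanh$ gives
$$w\Psi(w,b)=2\sum_{k\ge1\text{ odd}}\mathrm{Re}\,\mathcal C(\xi+ik\eta).$$
For fixed $z$ the terms are $O(k^{-2})$, so Möbius inversion applies. Writing $\mathrm{M}(k)\in\{0,\pm1\}$ for the Möbius function,
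$$2\,\mathrm{Re}\,\mathcal C(z)=\sum_{k\ge1\text{ odd}}\mathrm M(k)\,\frac wk\,\Psi\Big(\frac wk,\frac bk\Big).$$
We have $|\Psi(w/k,b/k)|\le\min(\varepsilon,2sp^2/k)$. Splitting the sum at $k=p^{11}$ gives $|\mathrm{Re}\,\mathcal C(z)|\le C\lambda\varepsilon/|z|$ on $\Gamma$.

For $z\in\Gamma$ and $t>0$, the disc of radius $ct$ about $z+it$ lies in $\Gamma$. The gradient estimate for harmonic functions, and the trivial bound, give
$$|\mathcal C'(z+it)|\le C\min\Big(\frac{\lambda\varepsilon}{t(|z|+t)},\ \frac{p^2}{|z|^2}\Big).$$
Integrate over $t>0$, splitting at $t=p^{-11}|z|$. This gives $|\mathcal C(z)|\le C\lambda^2\varepsilon/|z|$ on $\Gamma$, and by conjugation on all of $\partial\Omega$. Letting $z\to i\infty$ shows that $\nu_0=\nu([0,1])$ satisfies $|\nu_0|\le C\lambda^2\varepsilon$.

Apply Cauchy's formula to $F(x)-F(0)$, whose kernel $\frac1{z-x}-\frac1z$ is $O(|z|^{-2})$. As contour, use the two boundary curves of $\Omega$, shifted slightly toward the real axis. Integrate against $\nu$ and let the shift tend to zero:
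$$\Big|\int F\,d\nu\Big|\le\sup_\Omega|F|\,\Big(|\nu_0|+\int_{\partial\Omega}\Big|\mathcal C(z)+\frac{\nu_0}z\Big|\,|dz|\Big).$$
The integrand is at most $C\min(\lambda^2\varepsilon/|z|,\,p^2/|z|^2)$. Splitting at $|z|=p^{11}$ finishes the proof. ∎

We now pass to a coordinate in which $\Omega$ is an ellipse. As $R$ increases, the hyperbolic distance between $0$ and $1$ in $\mathcal E_R$ decreases continuously from $\infty$ to $0$. Fix the $R$ for which it equals their distance in $\Omega$.

Let $\Phi:\Omega\to\mathcal E_R$ be the conformal map with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry it is real and increasing on $\mathbb R$, and by the choice of $R$ we have $\Phi(1)=1$. Define
$$H(z)=(\Phi(z)/z)^{3/2},\qquad U=(Hf_\theta)\circ\Phi^{-1}.$$
The function $H$ is bounded and holomorphic on $\Omega$, and positive on $\mathbb R$. It satisfies $Hh=\frac23\Phi^{3/2}$ on $[0,1]$.

Divide $[0,1]$ into $\lceil\lambda^3\rceil$ equal intervals. Since $N\ge\lambda^4$, w.h.p. the image measure $\Phi_*\mu$ gives each of them mass at least $c\lambda^{-3}$. For any fixed $K$, Markov's inequality then gives
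$$\|q\|_\infty\le C\lambda^{3/2}\|q\|_{L^2(\Phi_*\mu)}\qquad\text{whenever }\deg q\le K\lambda.\tag{4}$$

**Lemma A.6 (Comparison of Degrees).** *Fix $K$. In the uniform model, the following holds w.h.p. Let $\theta\in\mathcal B_\rho$, let $\varepsilon$ be as in Lemma A.1, and suppose the residual $r=f_\theta-y$ satisfies $\ell'(r)/r\ge\omega$ on the sample, with $0<\omega\le1$. Let $q$ be a real polynomial with $\|q\|_\infty\le1$ and $|q|\ge1$ on $(-\infty,0]$. If $n\ge2$, $n+\deg q\le K\lambda$ and $\deg P<n$, then*
$$\lambda^{-12}\omega^{1/2}\le\|q(U-P)\|_\infty+\omega^{-1/2}\,\varepsilon\,R^{\,n+2\deg q}.$$
*In the noisy model with the MSE, the same holds for $q=1$ and $\omega=1$, with the left side multiplied by $N^{-1/2}$.*

*Proof.* Let $m=\Phi_*((\ell'(r)/r)\mu)$, and let $\varphi_n$ be orthonormal for $q^2m$. By (4), $\|q\varphi_n\|_\infty\le C\lambda^{3/2}\omega^{-1/2}$. Since $|J(-\lambda^{-2})|\le1+C/\lambda$, Bernstein's estimate gives a bound of the same form for $|\varphi_n(-\lambda^{-2})|$. Lemma A.3 then yields
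$$\Big|\int t^{3/2}q^2\varphi_n\,dm\Big|\ge c\lambda^{-13/2}\omega^{1/2}.$$

Take $F=H\cdot\big((q^2\varphi_n)\circ\Phi\big)$. By orthogonality,
$$\int F\,d\nu=\int(U-P)\,q^2\varphi_n\,dm-\frac23\int t^{3/2}q^2\varphi_n\,dm.$$
By Cauchy–Schwarz, the first term on the right has modulus at most $\sqrt2\,\|q(U-P)\|_\infty$. Bernstein's estimate gives $\sup_\Omega|F|\le C\lambda^{3/2}\omega^{-1/2}R^{n+2\deg q}$. Lemma A.5 now proves the first claim.

In the noisy model, the label term is $2\int Fy\,d\mu$, and $F$ depends only on the inputs. Given the inputs, this term is Gaussian with variance at least $c/N$. Its modulus is below $\lambda^{-2}N^{-1/2}$ with probability $O(\lambda^{-2})$. Take a union bound over $n\le K\lambda$. ∎

### A.3 Proof of Theorem 3.5

All constants in this proof are independent of $\gamma$. Suppose $\mathrm{Lip}(f_\theta)\le p^\gamma$.

If $|f_\theta-h|\ge1$ throughout $[0,1]$, the residual has constant sign. Then $\varepsilon\ge|\Psi(0,s)|\ge\tanh s$, and we are done. Otherwise $|f_\theta|\le Cp^\gamma$ on $[-1,1]$, and we may take $\omega=cp^{-\gamma}$.

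Since $|w_j|\le s+\rho$, the function $U$ is holomorphic and bounded by $p^2$ on a fixed small disc about $0$. On the real diameter it is bounded by $Cp^\gamma$. In each half-disc, the arc has harmonic measure at most $C|t|$ at the point $t$. For small $\gamma$, the two-constants theorem applied to $\log|U|$ therefore gives
$$|U(t)|\le p^{A\gamma}\qquad\text{for }|t|\le e\gamma,$$
where $A\ge2$ is a constant.

Let $n=\lceil(A+1)\gamma\lambda\rceil$, and let $P$ be the Taylor polynomial of $U$ at $0$ of degree $n-1$. Cauchy's estimates give
$$|U-P|\le2p^{-\gamma}\ \text{ on }[0,\gamma],\qquad|U(t)-P(t)|\le3p^{A\gamma}(t/\gamma)^n\ \text{ on }[\gamma,1].$$

Let $k=\lceil2/\sqrt\gamma\rceil$, and define a polynomial $q_0$ of degree $k-1$ by
$$q_0(\sin^2\psi)=\frac{\sin^2k\psi}{k^2\sin^2\psi}.$$
Then $0\le q_0(t)\le\min(1,\gamma/(4t))$ on $[0,1]$. Taking $\psi$ imaginary shows that $q_0\ge1$ on $(-\infty,0]$. For $q=q_0^n$ we obtain $\|q(U-P)\|_\infty\le3p^{-\gamma}$ and $n+2\deg q\le C\sqrt\gamma\,\lambda$. Lemma A.6 gives
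$$c\lambda^{-12}p^{-\gamma/2}\le3p^{-\gamma}+\varepsilon\,p^{C\sqrt\gamma}.$$
Hence $\varepsilon\ge p^{-C\sqrt\gamma}$, with a larger $C$. For small $\gamma_0$, the definition of $\varepsilon$ gives the theorem. ∎

### A.4 Proof of Theorem 3.6

All random events below concern only the sample and $\theta_0$. The estimates are therefore uniform over schedules.

**Upper bounds.** W.h.p. $\|a^0\|\le2$, $\|w^0\|\le C\sqrt p$, and each of $|w_j^0|$, $|b_j^0|$, $\mathcal R(\theta_0)$ and $\mathrm{Lip}(f_{\theta_0})$ is at most $\lambda$. For the last bound, use $\sup|f'|^2\le\int_{\mathbb R}(|f'|^2+|f''|^2)$. At initialization the right side has expectation at most $C\,\mathbb E(|w_1^0|+|w_1^0|^3)$.

On the unit ball about $\theta_0$, for $x\in[0,1]$, we have $\|\nabla_\theta f\|^2\le p+C$ and $\|\nabla_\theta^2f\|\le C$. The second bound holds because this Hessian is block diagonal over neurons. It follows that $\mathcal R\le Cp$ on the ball, and that the eigenvalues of $\nabla^2\mathcal R$ lie in $[-C\sqrt{\mathcal R},\,3p]$.

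While $\mathcal R\le\lambda$, each step has length $o(1)$. The descent lemma, Cauchy–Schwarz and induction show that $\mathcal R\le\lambda$ along every step, and that
$$\sum_{t\le T}\alpha_t\|\nabla\mathcal R(\theta_{t-1})\|^2\le2\lambda,\qquad\|\theta_T-\theta_0\|^2\le\frac{2\lambda\tau}p\le\frac2\lambda.\tag{5}$$
By the Hessian bounds, step $t$ multiplies the gradient norm by at most $1+C\alpha_t\sqrt\lambda$. The product of these factors is at most $2$. Hence
$$\|\nabla\mathcal R(\theta_T)\|^2\le8\lambda p/\tau.\tag{6}$$

On the same ball, $\|\nabla_\theta f_\theta'(x)\|\le C\sqrt p$ for all real $x$. Indeed, the $a$-derivatives have norm at most $\|w\|$. The remaining derivatives have norm at most $C\lambda$, because $v\tanh''v$ is bounded. With (5), this gives
$$\mathrm{Lip}(f_{\theta_T})\le\lambda+C\sqrt{\lambda\tau}.\tag{7}$$

**Lower bounds in the dyadic model.** Insert (6) and (7), in turn, into Theorem 3.3.

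**Lower bounds in the other two models.** Put $B=\sqrt\tau$ and $\theta=\theta_T$. By (6), $\varepsilon\le B^{-1+o(1)}$. For any fixed $K$, Lemma A.6 with $q=1$ gives
$$B^{-o(1)}\le E_n(U)+\varepsilon R^n\qquad(2\le n\le K\lambda).\tag{8}$$

Fix a compact subset of $\Omega$. For $z$ in it and $(w,b)$ near $S$, the point $wz+b$ stays a fixed distance from the poles of $\tanh$. Thus $\mathbb E|f_{\theta_0}(z)|^2\le C$. The mean value inequality, applied on a slightly larger compact set, gives $\sup|f_{\theta_0}|\le\lambda$ w.h.p. Also $\|\nabla_\theta f(z)\|\le C\sqrt p$ on the segment from $\theta_0$ to $\theta_T$. By (5), $U$ is holomorphic and satisfies
$$|U|\le B^{1+o(1)}\quad\text{on each fixed compact subset of }\mathcal E_R.\tag{9}$$

Fix a small $\delta>0$, and choose $n$ with $R^n$ within a constant factor of $B^{1+\delta}$. By (9) and Bernstein's estimate on an ellipse close to $\mathcal E_R$, we have $E_n(U)\le B^{-\delta/2}$. Then (8) gives $\varepsilon\ge B^{-1-\delta-o(1)}$. This is the lower bound on the gradient.

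It remains to bound the Lipschitz constant from below. By (9), $U$ is within $1$ on $[0,1]$ of a polynomial of degree $C\lambda$. Its norm in $L^2(\Phi_*\mu)$ is at most $C\sqrt\lambda$, since $\mathcal R\le\lambda$ and $\int y^2d\mu\le\lambda$. So (4) gives $\|U\|_\infty\le C\lambda^2$. Put
$$V=\frac{\log|U|}{\log B},\qquad G=\frac{\log|J|}{\log R}.$$
The function $G$ is harmonic off $[0,1]$. It equals $0$ on $[0,1]$ and $1$ on $\partial\mathcal E_R$. The maximum principle and (9) give $V\le G+o(1)$ on compact subsets of $\mathcal E_R$.

Fix a nondegenerate compact interval $I\subset\mathcal E_R\cap(1,\infty)$. Let $\vartheta=\min_IG$ and $0<\delta<\vartheta$. We claim that $\max_IV>\vartheta-\delta$.

Suppose not. Choose $\varrho$ with $\max_IG<\varrho<1$, and apply the two-constants theorem to $V-G$ on $\{0<G<\varrho\}\setminus I$. The harmonic measure of $I$ is bounded below on the curve $\{G=\vartheta/2\}$. So $V\le\vartheta/2-2\eta$ on that curve, for some fixed $\eta\in(0,1)$.

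Choose $n$ with $R^n$ within a constant factor of $B^{1-\eta}$. Bernstein's estimate on the ellipse bounded by that curve gives
$$E_n(U)\le CB^{\vartheta/2-2\eta}R^{-n\vartheta/2}\le CB^{-\eta}.$$
Since also $\varepsilon R^n\le B^{-\eta+o(1)}$, this contradicts (8) and proves the claim.

Thus $|f_\theta|\ge cB^{\vartheta-\delta}$ somewhere on the fixed compact interval $\Phi^{-1}(I)$, while $|f_\theta(0)|\le C\lambda^2$. Hence $\mathrm{Lip}(f_\theta)\ge cB^{\vartheta-\delta}$. Taking $I$ near $\partial\mathcal E_R$ and $\delta$ small makes the exponent arbitrarily close to $1$. ∎

### A.5 Proof of Theorem 3.8

We check the hypotheses of Lemma A.4 with $p=B$ and $S=[-1,1]^2$.

**Polynomial approximation.** Call a map $F$ from $[0,1]$ to a Hilbert space *Gevrey* if $\sup\|F^{(k)}\|\le(k+2)^{C(k+1)}$ for all $k$. Direct sums and tensor products preserve this property.

Suppose a Gaussian process $Z$ is Gevrey as a map into $L^2$. Then so are $\tanh Z$ and $\tanh'Z$. Indeed, Faà di Bruno's formula writes the $k$th derivative as a sum of at most $k^k$ terms. Each term is a derivative of $\tanh$, bounded by $2(k+1)!$, times at most $k$ derivatives of $Z$ of total order $k$. Hölder's inequality and the Gaussian estimate $\|\xi\|_{L^{2k}}\le\sqrt{2k}\,\|\xi\|_{L^2}$ give the required bound.

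The process $Z_{m+1}$ has the same inner products as $(1,\tanh Z_m)$. By induction, $Z_M$ is Gevrey and $\Theta$ has a Gevrey feature map. Using $\|F\|_\infty\le\int_0^1(|F|+|F'|)$ for the second bound, we get
$$\|v^{(k)}\|_\infty\le(k+2)^{C(k+1)}\|v\|_{\mathcal H},\qquad\mathbb E\|Z_M^{(k)}\|_\infty\le(k+2)^{C(k+1)}.\tag{10}$$
Take $k=\lceil\lambda\rceil$. W.h.p. every $u$ in the theorem has $\|u^{(k)}\|_\infty\le\lambda^{Ck}$. Jackson's theorem then provides $P_0$ of degree at most $\lambda^A$, for a constant $A$. The cases $k=0,1$ of (10) give $\|\nu\|\le B^2$ and $L\le B^2$, where $\nu=\ell'(u-h)\mu$.

**Stationarity.** Let $\chi_m(x)=\mathbb E\tanh'Z_m(x)$. It lies in $[c,1]$, since $Z_m(x)$ has variance at most $2$. By Gaussian integration by parts, the projection of $\tanh Z_m(x)$ onto the closed linear span of the process $Z_m$ is $\chi_m(x)Z_m(x)$. Projection does not increase norms. So, in the positive semidefinite order,
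$$K_m(x,x')\succeq\chi_m(x)\chi_m(x')K_{m-1}(x,x')\qquad(m\ge2).$$
Also $\Theta\succeq K_{M-1}$. With $\chi=\chi_2\cdots\chi_{M-1}$, it follows that
$$\|\nabla\mathcal R(u)\|_{\mathcal H}^2=\iint\Theta\,d\nu\,d\nu\ \ge\ \mathbb E_{w,b}\Big(\int\tanh(wx+b)\,\chi(x)\,d\nu(x)\Big)^2.$$

Each cell in the proof of Lemma A.1 has Gaussian measure at least $c\lambda^{-6}$. It therefore contains a point where the inner integral has modulus at most $C\lambda^3\|\nabla\mathcal R(u)\|_{\mathcal H}$. As in that proof, $\chi\nu$ is $\varepsilon$-stationary with $\varepsilon=\lambda^4\|\nabla\mathcal R(u)\|_{\mathcal H}+B^{-9}$. Lemma A.4, applied to the measure $\chi\mu$, proves the first claim.

**Gradient descent.** Since $\Theta(x,x)\le M$, the MSE is a convex quadratic on $Z_M+\mathcal H$ with Hessian at most $2M$. With LR $1/(2M)$, the gradient norm is nonincreasing. The descent lemma gives
$$\|\nabla\mathcal R(u_T)\|_{\mathcal H}^2\le\frac{4M\,\mathcal R(Z_M)}T,\qquad\|u_T-Z_M\|_{\mathcal H}^2\le T\,\mathcal R(Z_M).$$
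The initial risk $\mathcal R(Z_M)$ is bounded in probability. The first claim with $B=T$ gives the lower bound on $\mathrm{Lip}_{[0,1]}(u_T)$, and (10) with $k=1$ gives the upper bound. ∎
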